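# Iterated Dominance under Independent REINFORCE: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent REINFORCE learners are known to reach the iterated dominance solution of a dominance-solvable game when each has two actions. We remove the restriction on the number of actions, allow domination by mixed strategies, and drop the assumption that the game is solvable. We then determine exactly which step sizes work. A nonincreasing schedule $\alpha_t$ almost surely eliminates all iteratively dominated actions in every finite game if and only if $\sum_t\alpha_t=\infty$ and $\alpha_t\log\log t\to0$. When the second condition fails, a strictly dominated action in a $3\times2$ zero-sum game regains probability close to one infinitely often. We also find the exact asymptotic convergence rate in dominance-solvable games and give a finite-time bound.

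## 1 Introduction

In independent multiagent reinforcement learning, each agent adapts to its own rewards without observing its peers. A basic test of such a system is whether the agents stop playing dominated actions, then the actions that become dominated as a result, and so on.

The paper *Multiagent Reinforcement Learning in Games with an Iterated Dominance Solution*, cited below as [IDS], studies this question in games that are solvable by pure-strategy dominance. Its Theorem 3.2 gives convergence of REINFORCE (Williams, 1992) with two actions per agent. For more actions, its Theorem 3.4 uses a different algorithm, IW-MCPI, which needs importance weights and forced exploration. REINFORCE with three or more actions is left open there, because the logit of a dominated action can gain on the logit of the action that dominates it.

**Our contribution:** We characterize the step sizes for which REINFORCE carries out iterated elimination.

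**Main Theorem.** *Let all agents run REINFORCE with positive nonincreasing step sizes $\alpha_t$. The following are equivalent.*

1. *In every finite game, the probability of every iteratively dominated action tends to zero almost surely.*
2. *The step sizes satisfy*
$$\sum_t\alpha_t=\infty\qquad\text{and}\qquad \alpha_t\log\log t\to0.\tag{$\star$}$$

Section 3 proves sufficiency. It allows ties, noisy rewards of either sign, and schedules that are non-monotone or differ between agents. In particular, it covers dominance-solvable principal-agent schemes with any number of effort levels. Section 4 proves necessity, which holds even for deterministic payoffs and uniform initial policies.

The appendices give convergence rates, extend the constant-step theorem of [IDS] in its original setting, and compare our results with earlier work.

### 1.1 Preliminaries

A **finite game** has action sets $S_i$ of sizes $K_i\ge2$ and utilities $u_i$, extended multilinearly to mixed strategies. Put $S_i^0=S_i$. Obtain $S_i^{\ell+1}$ from $S_i^\ell$ by deleting each $a$ for which some mixed strategy $\mu$ satisfies
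$$u_i(\mu,s_{-i})-u_i(a,s_{-i})>0\qquad\text{for all }s_{-i}\in S^\ell_{-i}.$$
The process ends after some number $L$ of rounds, and the deleted actions are **iteratively dominated**. Fix one $\mu$ for each of them. The smallest of the resulting differences is the **margin** $g>0$. The game is **dominance solvable** if one profile remains. This includes every game solvable by pure-strategy dominance.

We use **Freedman's inequality** (Freedman, 1975). If a martingale starts at zero, has increments bounded in absolute value by $B$, and has total conditional variance at most $V$, then
$$P\big(\sup\nolimits_t|M_t|\ge m\big)\le2\exp\!\big(-m^2/(2V+2Bm/3)\big).$$

## 2 Multi-Agent REINFORCE in Normal Form Games

### 2.1 Learning dynamics

We omit the agent index when possible. An agent with $K$ actions holds logits $x_t$ and plays the policy $p_t(a)=e^{x_t(a)}/Z_t$, where $Z_t=\sum_be^{x_t(b)}$. At each time $t=0,1,\dots$, the agents sample their actions independently. An agent who plays $A_t$ and receives $R_t$ updates
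$$x_{t+1}(a)=x_t(a)+\alpha_t\xi_t(a),\qquad \xi_t(a)=R_t\big(\mathbb 1\{A_t=a\}-p_t(a)\big).\tag{1}$$
Step sizes are deterministic, and we write $\Lambda_t=\sum_{k<t}\alpha_k$.

Rewards are uniformly bounded. Given the past and the joint action, their means are the utilities. Scaling the rewards is equivalent to scaling the step sizes, which preserves $(\star)$, so we assume $|R_t|\le1$.

Let $\mathcal F_t$ be the history before time $t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. Put $r_t(a)=\mathbb E_t[R_t\mid A_t=a]$ and $\bar r_t=\sum_ap_t(a)r_t(a)$. For a function $f$ on actions, write $f(\mu)=\sum_b\mu(b)f(b)$.

### 2.2 Reciprocal weights and the agent's clock

The update preserves $\sum_ax_t(a)$, and shifting all logits does not affect play. We therefore take this sum to be zero. Define
$$y_t(a)=e^{-x_t(a)},\qquad \delta_t=\alpha_t/Z_t,\qquad \tau_t=\sum_{k<t}\delta_k .$$
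We call $\tau_t$ the agent's **clock**. Note that $\tau_{t+1}$ is $\mathcal F_t$-measurable. Since $\prod_ay_t(a)=1$,
$$p_t(a)=\frac1{y_t(a)Z_t},\qquad Z_t=\sum_a\prod_{b\ne a}y_t(b)\ge K.\tag{2}$$

We have $|\xi_t(a)|\le1$, $\mathbb E_t\xi_t(a)=p_t(a)(r_t(a)-\bar r_t)$ and $\mathbb E_t\xi_t(a)^2\le p_t(a)$. For $|h|\le1$, we also have $0\le e^{-h}-1+h\le h^2$ and $|e^{-h}-1|\le2|h|$. So when $\alpha_t\le1$, the increment $\Delta y=y_{t+1}(a)-y_t(a)$ satisfies
$$0\le\mathbb E_t\Delta y-\delta_t(\bar r_t-r_t(a))\le\alpha_t\delta_t,\tag{3}$$
$$|\Delta y|\le2\alpha_ty_t(a),\qquad \mathbb E_t(\Delta y)^2\le4\alpha_ty_t(a)\delta_t.\tag{4}$$

Lattimore (2026) uses the upper bound in this expansion to bound logits from below in stationary bandits. We use both bounds, together with the fact that the factor $\delta_t$ is the same for all actions.

Define the **residual** $\rho_t(a)$ by
$$y_t(a)=\sum_{k<t}\delta_k(\bar r_k-r_k(a))+\rho_t(a).\tag{5}$$
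For any mixed strategy $\mu$, subtracting $y_t(\mu)\ge0$ gives
$$y_t(a)\ge\sum_{k<t}\delta_k\big(r_k(\mu)-r_k(a)\big)+\rho_t(a)-\rho_t(\mu).\tag{6}$$

## 3 Elimination of Iteratively Dominated Actions

We first show that residuals are negligible whatever the other agents do. We then follow the elimination sequence.

### 3.1 One agent in an arbitrary environment

**Lemma 3.1.** *Let $\sigma$ be a finite stopping time, let $w\ge y_\sigma(a)$ be $\mathcal F_\sigma$-measurable, and let $\eta\in(0,1]$. Suppose $\alpha_t\le\bar\alpha$ for $t\ge\sigma$. Given $\mathcal F_\sigma$, with probability at least $1-2e^{-\eta^2/(150\bar\alpha)}$,*
$$|\rho_t(a)-\rho_\sigma(a)|\le\eta w\quad\text{and}\quad y_t(a)\le4w\qquad\text{for all }t\ge\sigma\text{ with }\tau_t-\tau_\sigma\le w.$$

*Proof.* The bound is vacuous unless $\bar\alpha\le\eta/2$. By (5), the first inequality implies the second.

Stop at the first $t\ge\sigma$ with $|\rho_t(a)-\rho_\sigma(a)|>\eta w$ or $\tau_{t+1}-\tau_\sigma>w$. Before this time, $y_t(a)\le4w$. By (3), the total drift of the stopped residual lies in $[0,\eta w/2]$. By (4), its martingale part has increments at most $16\bar\alpha w$ and total conditional variance at most $16\bar\alpha w^2$. Apply Freedman's inequality with $m=\eta w/2$. ∎

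**Lemma 3.2.** *Under $(\star)$, almost surely $\tau_t\to\infty$ and $\rho_t(a)=o(\tau_t)$ for every $a$.*

*Proof.* After discarding finitely many steps, assume $\alpha_t\le1$.

By (3), $y_t(a)-3\tau_t$ is a supermartingale. Stopped at the first $t$ for which $\tau_{t+1}$ exceeds a given integer, it is bounded below and so converges. Thus on the event that $\tau_t$ is bounded, all $y_t(a)$ are almost surely bounded. Then $Z_t$ is bounded by (2), so $\sum_t\alpha_t/Z_t=\infty$, a contradiction. Hence $\tau_t\to\infty$.

Let $\sigma_k$ be the first time that $\tau_t\ge2^k$. Since $\delta_t\le1$, we have $\sigma_k\ge2^k$ and $\tau_{\sigma_{k+1}}-\tau_{\sigma_k}\le2^{k+1}$. Fix $\eta\le1/2$ and apply Lemma 3.1 at $\sigma_k$ with
$$w_k=\max\{y_{\sigma_k}(a),2^{k+1}\},\qquad \bar\alpha_k=\sup_{t\ge2^k}\alpha_t=o(1/\log k).$$
The failure probabilities are summable. So almost surely, for all large $k$, the residual moves by at most $\eta w_k$ during $[\sigma_k,\sigma_{k+1}]$.

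Equation (5) then gives $w_{k+1}\le\frac32w_k+2^{k+2}$, so $\limsup_k w_k/2^k\le8$. Summing over blocks gives $\limsup_t|\rho_t(a)|/\tau_t\le16\eta$. Let $\eta\to0$ along a sequence. ∎

### 3.2 Any number of agents and actions

**Theorem 3.3.** *In a finite game, let each agent run REINFORCE from arbitrary logits with its own schedule satisfying $(\star)$. Almost surely, $p_t(a)\to0$ for every iteratively dominated action $a$. In particular, in a dominance-solvable game the policies converge to the solution.*

*Proof.* We use induction on the elimination round. Suppose the claim holds for all actions deleted before $a$, and let $\mu$ be the strategy used to delete $a$. The opponents play previously deleted actions with probability $o(1)$, so $r_t(\mu)-r_t(a)\ge g-o(1)$.

By (6) and Lemma 3.2, $y_t(a)\ge(g-o(1))\tau_t\to\infty$. By (2), $p_t(a)\to0$. ∎

The proof also permits subtracting a bounded $\mathcal F_t$-measurable baseline from $R_t$, since this leaves all differences of mean rewards unchanged.

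## 4 Analysis of a Game in Which a Dominated Action Survives

**The game** $G^\circ$ is matching pennies with an additional row $a$ that is a worse copy of row $b$. Adding such a "feeble twin" to a cyclic game is a device from evolutionary game theory (Hofbauer & Sandholm, 2011).

| | $b'$ | $c'$ |
|---|---|---|
| $a$ | $0$ | $-1/4$ |
| $b$ | $1/8$ | $-1/8$ |
| $c$ | $-1/8$ | $1/8$ |

Table 1: Utilities of player 1 (row) in $G^\circ$. Player 2 (column) has the opposite utilities.

Each player's reward is its utility plus an independent fair noise $\pm1/2$. The noise can be supplied by a third agent with four actions, zero utility and a uniform initial policy, since that agent never updates. This gives an equivalent game with deterministic payoffs in which $b$ still strictly dominates $a$.

Both players use the same schedule. We will show that, from any state, $a$ takes over with probability at least $e^{-O(1/\alpha)}$, and that order $\log T$ such attempts fit before time $T$.

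### 4.1 Transitions and changes of measure

Fix a large **scale** $N$, and put $\nu_1=N^{1/3}$ and $\nu_2=N^{1/2}$. The **depth** of action $j$ of player $i$ is $d_t(j)=y_t(j)/\nu_i$. By (2), for $B\ge1$,
$$\begin{aligned}\nu_iZ^i&\le3B^2N&&\text{if all depths of player }i\text{ are at most }B,\\ \nu_iZ^i&\ge N/B^2&&\text{if all but one of them are at least }1/B.\end{aligned}\tag{7}$$

For a set $D$ of actions, let $X(D,C)$ be the set of states in which all five depths are at most $C$ and the depths in $D$ are at least $1/C$.

Write $D\Rightarrow D_1\mid\dots\mid D_k$ if for every $C\ge1$ there are $C'\ge1$, $\bar\alpha\in(0,1]$ and $N_0$ with the following property. Suppose that $N\ge N_0$, that $\beta\ge1/\log N$, that all step sizes lie in $[\beta,\bar\alpha]$, and that the initial state is in $X(D,C)$. Then with probability at least $e^{-C'/\beta}$ there is a time $t$ such that:

- the state at time $t$ lies in some $X(D_l,C')$;
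- $\Lambda_t\le C'N$;
- no depth has exceeded $C'$ up to time $t$.

Such transitions can be chained, by the Markov property at the first such time. A transition remains valid if actions are removed from a set on its right side. In the next three lemmas, constants in $O(\cdot)$ and $\asymp$ depend only on $C$.

To bound probabilities from below, we use the standard entropy method for bandit lower bounds (see Garivier et al., 2019). Let $Q$ be the law under which a player who chooses $j$ at time $t$ receives noise in $\{\pm1/2\}$ with an $\mathcal F_t$-measurable mean $m_t(j)$. For a bounded stopping time $\theta$, define
$$\mathrm{cost}=\mathbb E_Q\sum_{t<\theta}\sum_jp_t(j)m_t(j)^2.$$
One biased draw has relative entropy at most $4m_t(j)^2$ with respect to a fair draw. By the chain rule and data processing, every $E\in\mathcal F_\theta$ satisfies $Q(E)\log(1/P(E))\le4\,\mathrm{cost}+\log2$. Hence
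$$Q(E)\ge\tfrac12\quad\text{implies}\quad P(E)\ge\tfrac14e^{-8\,\mathrm{cost}}.\tag{8}$$
It therefore suffices to achieve a transition with $Q$-probability $1/2$ at cost $O(1/\beta)$. Section 2.2 and Lemma 3.1 apply under $Q$, with the modified mean rewards.

### 4.2 Leaving the mixed equilibrium

**Lemma 4.1.** $\emptyset\Rightarrow\{a\}$.

*Proof.* No change of measure is needed. Put $C_1=50C$, and let $\theta$ be the first time the row's clock reaches $(C_1-1)\nu_1$. Apply Lemma 3.1 to the three rows with $w=C_1\nu_1$ and $\eta=1/(2C_1)$. For small $\bar\alpha$, all three conclusions hold with probability at least $3/4$.

On this event, the row depths stay at most $4C_1$, so $\Lambda_\theta\le48C_1^3N$ by (7). Also, (6) with $\mu=b$ gives
$$d_\theta(a)\ge(C_1-1)/8-C-1\ge1.$$

A column action $j$ has $y_t(j)\le Z_t$, where $Z_t$ is the column's normalizer. Thus (3) and (4) give $\mathbb E_t[y_{t+1}(j)^2-y_t(j)^2]\le10\alpha_t$. So $y_t(j)^2+10(48C_1^3N-\Lambda_t)$ is a nonnegative supermartingale while $\Lambda_t\le48C_1^3N$, and it starts at $O(N)$. By the maximal inequality, both column depths stay $O(1)$ with probability at least $3/4$. ∎

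The next lemma is the main step. Near the equilibrium of matching pennies, the policies cycle and approximately conserve an energy. A small bias in the noise raises this energy to order $N$, at a cost that does not grow with $N$.

**Lemma 4.2.** $\{a\}\Rightarrow\{a,b\}\mid\{a,c\}\mid\{b'\}\mid\{c'\}$.

*Proof.* Here $Z$ and $\tau$ belong to the row player. Put
$$z=\tfrac12\big(x(b)-x(c)\big),\quad v=\tfrac12\big(x(b')-x(c')\big),\quad U=\cosh^2z,\quad V=\cosh^2v,\quad H=U+V.$$
We choose $\epsilon$ small depending on $C$, then $\bar\alpha$ small, and then $N_0$ large. Let $\theta$ be the first time that one of the following holds:

- (i) $H\ge\epsilon^4N$;
- (ii) $d(a)\notin[1/(2C),2C]$;
- (iii) $\tau\ge\nu_1/(16C)$.

Before $\theta$,
$$Z=\frac1{y(a)}+2\sqrt{y(a)U}\asymp N^{1/6}\sqrt U,\qquad p(a)=O\Big(\frac1{\sqrt{NU}}\Big),\qquad p(a)U=O(\epsilon^2).\tag{9}$$
Thus $Z=O(N^{2/3})$, so $\theta$ is bounded and $\Lambda_\theta=O(N)$.

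*The target event.* Let $E$ be the event that (i) holds at $\theta$ and (ii) does not. Whenever (ii) fails,
$$\max\{d(b),d(c)\}=\frac{e^{|z|}}{\nu_1\sqrt{y(a)}}\asymp\sqrt{U/N},\qquad \max\{d(b'),d(c')\}=\frac{e^{|v|}}{\nu_2}\asymp\sqrt{V/N}.$$
So on $E$, one of these four depths is at least a constant times $\epsilon^2$ at time $\theta$. If $\theta=0$, we are done. Otherwise $H\le e^2\epsilon^4N$ up to and including $\theta$, because $|\Delta z|,|\Delta v|\le1$. On $E$, all depths therefore stay $O(1)$, and $E$ implies the required transition.

*The change of measure.* Put $W=(NH)^{1/4}$ and $m=6\sinh z/W$. Before $\theta$, we have $W\le\epsilon\sqrt N$ and $|m|\le6\epsilon$. Under $Q$, before $\theta$, give noise mean $-|m|/4$ to the less likely of $b$ and $c$. Then
$$r(b)-r(c)=\tfrac14(\tanh v+m),\qquad r(b')-r(c')=-\tfrac14\tanh z+O(p(a)).$$
We have $p(b)p(c)=(1-p(a))^2/(4U)$ and $p(b')p(c')=1/(4V)$. With $\alpha=\alpha_t$ and expectations under $Q$, update (1) gives
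$$\mathbb E_t\Delta z=\frac{\alpha}{16U}\big(\tanh v+m+O(p(a)U)\big),\qquad \mathbb E_t\Delta v=\frac{\alpha}{16V}\big(-\tanh z+O(p(a))\big).\tag{10}$$
Since $1/4\le|R_t|\le1$, it also gives
$$\mathbb E_t(\Delta z)^2=O(\alpha^2/U),\qquad \mathbb E_t(\Delta v)^2\asymp\alpha^2/V.\tag{11}$$

*The drift of $W$.* Since $H=1+\frac14(e^{2z}+e^{-2z}+e^{2v}+e^{-2v})$, the Hessian of $\log H$ is positive definite everywhere. The same then holds for $H^{1/4}$. Let $\chi\ge0$ be the conditional mean of the remainder in the first-order Taylor expansion of $\Delta W$.

We have $\nabla W=\frac W{2H}(U\tanh z,V\tanh v)$. When we multiply by (10), the terms in $\tanh z\tanh v$ cancel. The error terms contribute $O(\alpha Wp(a))=O(\alpha\epsilon/\sqrt U)$ by (9). Therefore
$$\mathbb E_t\Delta W\ge\frac\alpha{\sqrt U}\Big(\frac{3\sinh^2z}{16H}-O(\epsilon)\Big)+\chi.\tag{12}$$

*A correction term.* The gain in (12) is small when $z$ is near zero. We compensate with a cross term, as in hypocoercivity arguments (Villani, 2009). Let
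$$J=\frac{\sinh z\,\sinh v\,\cosh v}{H}.$$
The vector field $(\tanh v/U,\,-\tanh z/V)$ preserves $H$. The derivative of $J$ along it is
$$\frac{\sinh^2v-\sinh^2z\,\cosh(2v)/V}{H\sqrt U}\ \ge\ \frac{\sinh^2v-2\sinh^2z}{H\sqrt U}.$$

All first and second partial derivatives of $1/H$ are $O(1/H)$, so those of $J$ are $O(\sqrt U\,V/H)$. This bound changes by a bounded factor within one step. Moreover,
$$\frac{\sqrt U\,V}H\Big(\frac1U+\frac1V\Big)=\frac1{\sqrt U}.$$
So the remaining terms of (10) contribute $O(\alpha\epsilon/\sqrt U)$ to $\mathbb E_t\Delta J$. By (11), the Taylor remainder contributes $O(\alpha^2/\sqrt U)$. Adding (12) and using $\sinh^2z+\sinh^2v=H-2$, we get
$$\mathbb E_t\Delta(W+J)\ge\frac\alpha{\sqrt U}\Big(\frac{H-2}{16H}-O(\epsilon+\bar\alpha)\Big)+\chi.$$

Choose $\epsilon$ and $\bar\alpha$ so that the error term is at most $1/64$. If $H\ge4$, the right side is at least $\alpha/(64\sqrt U)$. If $H<4$, the step stays in a fixed compact set, on which $H^{1/4}$ is strongly convex. Then (11) bounds $\chi$ below by a positive constant times $N^{1/4}\alpha^2$. This exceeds $\alpha$ for large $N$, since $\alpha\ge1/\log N$. The lower bound $\alpha/(64\sqrt U)$ therefore holds in both cases.

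*Conclusion.* Up to time $\theta$, we have $|W+J|=O(\epsilon\sqrt N)$. Optional stopping gives
$$\mathbb E_Q\sum_{t<\theta}\frac{\alpha_t}{\sqrt{U_t}}=O(\epsilon\sqrt N).\tag{13}$$
By (9), $\mathbb E_Q\tau_\theta=O(\epsilon\nu_1)$. For small $\epsilon$, Markov's inequality shows that (iii) holds at $\theta$ with probability at most $1/4$.

Next, $\tau_\theta\le\nu_1/(8C)$ for large $N$. Apply Lemma 3.1 with $w=C\nu_1$ and $\eta=1/(4C^2)$. Together with (5), it shows that $d(a)$ moves by at most $1/(2C)$ with probability at least $3/4$. This excludes (ii), so $Q(E)\ge1/2$.

Finally, $\min\{p(b),p(c)\}\le1/U$ and $m^2\le36U/\sqrt{NH}$. Each step therefore costs at most $3/\sqrt{NU}$. By (13) and $\alpha_t\ge\beta$, the total cost is $O(1/\beta)$. Apply (8). ∎

### 4.3 Steering play to the dominated action

An action with depth bounded away from zero is rarely played, so biasing its noise is cheap. We can thus hold one player in place while the other responds.

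**Lemma 4.3.** *Suppose $D$ contains all actions of player $h$ except one, $j_0$. Let $j^*\notin D$ be an action of the other player $f$. Suppose that against $j_0$ it earns at least $1/8$ more than every other action in $S_f\setminus D$. Then $D\Rightarrow D\cup(S_f\setminus\{j^*\})$.*

*Proof.* Under $Q$, every action in $D$ receives noise $-1/2$. Put $C_1=50C$ and $C_2=192C^2C_1^3$. Let $\theta$ be the first time that $\tau^f\ge(C_1-1)\nu_f$, or a depth of $f$ exceeds $4C_1$, or a depth in $D$ falls below $1/(2C)$. Before $\theta$, (7) gives
$$\frac{\delta^f_t}{\nu_f}\ge\frac{\alpha_t}{48C_1^2N},\qquad \frac{\delta^h_t}{\nu_h}\le\frac{4C^2\alpha_t}N.$$
Hence $\theta$ is bounded, and on every path
$$\tau^f_\theta\le C_1\nu_f,\qquad \Lambda_\theta\le48C_1^3N,\qquad \tau^h_\theta\le C_2\nu_h.$$
For $t<\theta$, an action $j\in D$ of player $i$ has $p_t(j)=\delta_t^i/(\alpha_ty_t(j))\le2C\delta^i_t/(\beta\nu_i)$. Summing over time shows that the cost is $O(1/\beta)$.

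Before $\theta$, actions in $D$ have probability $O(N^{-1/3})$. Each player's utilities span an interval of length $3/8$, which is less than the penalty $1/2$. So for large $N$ and $t<\theta$,
$$\bar r_t-r_t(j)\ge0\quad(j\in D),\qquad r_t(j^*)-r_t(j)\ge\tfrac1{16}\quad(j\in S_f\setminus D,\ j\ne j^*).$$

Let $E$ be the event that, up to $\theta$, every residual of each player $i$ moves by at most $\nu_i/(2C)$. Lemma 3.1 with $w=C_2\nu_i$ and $\eta=1/(2CC_2)$ gives $Q(E)\ge1/2$ for small $\bar\alpha$.

On $E$, equation (5) keeps the depths of $f$ at most $4C_1$, those of $h$ at most $4C_2$, and those in $D$ at least $1/(2C)$. So the process stops because $\tau^f_\theta\ge(C_1-1)\nu_f$. For every $j\in S_f\setminus D$ other than $j^*$, (6) then gives
$$d_\theta(j)\ge(C_1-1)/16-C-1\ge1.$$
Apply (8). ∎

**Theorem 4.4.** *There are constants $\alpha_*,C_*>0$ with the following property. Suppose both players in $G^\circ$ use a nonincreasing schedule with $\lim_t\alpha_t<\alpha_*$ and $\limsup_t\alpha_t\log\log t>2C_*$. Then, from any initial logits, $\limsup_tp_t(a)=1$ almost surely.*

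*Proof.* Lemma 4.3 and Table 1 give
$$\{c'\}\Rightarrow\{a,c\}\Rightarrow\{b'\}\Rightarrow\{a,b\}\Rightarrow\{b,c'\}\Rightarrow\{b,c\},$$
where the pairs $(j_0,j^*)$ are successively $(b',b)$, $(b,c')$, $(c',c)$, $(c,b')$ and $(b',a)$. All four outcomes of Lemma 4.2 occur in this chain. With Lemma 4.1, we obtain $\emptyset\Rightarrow\{b,c\}$. Let $C_*$ and $\alpha_*$ be the constants $C'$ and $\bar\alpha$ of this transition for $C=1$, and put $\gamma=(eC_*)^3$.

Fix $t_0$ with $\alpha_{t_0}\le\alpha_*$. There are arbitrarily large $T$ with
$$\alpha_T\ge\beta:=2C_*/\log\log T.$$
For such a $T$, consider consecutive trials starting at $t_0$, one for each scale $N_k=\gamma^kT^{1/4}\le T^{1/2}$ with $k\ge0$. Trial $k$ succeeds and ends if it enters $X(\{b,c\},C_*)$. It also ends if a depth exceeds $C_*$, or after $\lceil C_*N_k/\beta\rceil$ steps.

The logits at $t_0$ are bounded by a constant, so for large $T$ the first trial starts in $X(\emptyset,1)$. Each trial ends with all depths at most $eC_*$. The next trial therefore also starts in $X(\emptyset,1)$, at its own scale.

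The trials take $O(\sqrt T\log\log T)$ steps in total. So they finish before $T$ and use only step sizes in $[\beta,\alpha_*]$. Also, $\beta\ge1/\log N_k$ for large $T$. Each trial thus succeeds with conditional probability at least $e^{-C_*/\beta}=(\log T)^{-1/2}$.

There are at least $\log T/(4\log\gamma)$ trials, so all of them fail with probability at most
$$\exp\big(-\sqrt{\log T}/(4\log\gamma)\big).$$
At a success, (2) gives $p_t(a)\ge1-2C_*T^{-1/12}$. Letting $T\to\infty$ shows that $\sup_{t\ge t_0}p_t(a)=1$ almost surely. This holds for all large $t_0$. ∎

*Proof of the Main Theorem.* Sufficiency is Theorem 3.3. If $\sum_t\alpha_t<\infty$, the logits stay bounded and no action is eliminated.

If $\limsup_t\alpha_t\log\log t>0$, multiply the rewards of $G^\circ$ by $\lambda>0$, which amounts to using the steps $\lambda\alpha_t$. Take $\lambda$ large if $\alpha_t\to0$, and take $\lambda<\alpha_*/\lim_t\alpha_t$ otherwise. In both cases Theorem 4.4 applies. ∎

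## 5 Conclusion

Under $(\star)$, plain REINFORCE performs iterated elimination in every finite game, without importance weights or forced exploration. No other nonincreasing schedule does so. The threshold arises because there are about $\log t$ time scales before $t$, and noise can defeat the drift on any one of them with probability $e^{-\Theta(1/\alpha_t)}$.

Our necessity result concerns the class of all games. Since $G^\circ$ is not dominance solvable, we do not claim that $(\star)$ is necessary within that smaller class. We have also not treated Markov games, or found the best constant in the threshold for a given game.

## 6 Appendix: Convergence Rates for REINFORCE

**Theorem 6.1.** *In Theorem 3.3, suppose the game is dominance solvable with solution $s^*$. For $a\ne s_i^*$, put $\Delta_a=u_i(s^*)-u_i(a,s^*_{-i})$. Almost surely,*
$$\Lambda_t\,p_t(a)\to\frac1{K_i\Delta_a}.$$

*Proof.* A best reply to $s^*_{-i}$ is never deleted, so $\Delta_a>0$. Theorem 3.3 gives $\bar r_t-r_t(a)\to\Delta_a$. By (5) and Lemma 3.2, $y_t(a)\sim\Delta_a\tau_t$.

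Put $\Pi=\prod_{a\ne s_i^*}\Delta_a$. Then $Z_t\sim e^{x_t(s_i^*)}=\prod_{a\ne s_i^*}y_t(a)\sim\Pi\tau_t^{K_i-1}$. Hence $\Lambda_t=\sum_{k<t}Z_k\delta_k\sim\Pi\tau_t^{K_i}/K_i$. Substitute into (2). ∎

For example, $\alpha_t\sim(\log\log t)^{-2}$ gives an error probability of order $(\log\log t)^2/t$. The hypotheses for IW-MCPI in [IDS] force its exploration rate, and hence its error probability, to be $\omega(\log t/t)$. REINFORCE is therefore asymptotically more accurate than IW-MCPI under any schedule allowed there.

**Theorem 6.2.** *Put $K=\max_iK_i$, $M=\sum_iK_i$ and $\Gamma=(10^4M/g^3)^{K^L}$. Let all agents start from uniform policies and use a constant step $\alpha\le1$, with $|R_t|\le1$. There is an absolute constant $\kappa>0$ such that, for every $T\ge1$, with probability at least $1-2M(2+\log_2T)e^{-\kappa g^2/\alpha}$, every iteratively dominated action satisfies*
$$p_t(a)\le\frac{12}{g(\alpha t)^{1/K}}\qquad\text{for }\Gamma/\alpha\le t\le T.$$

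*Proof.* For each action, apply Lemma 3.1 at the first time that $1+\tau_t\ge2^k$, with $w=2^{k+3}$ and $\eta=g/128$. The hypothesis $y\le w$ passes from one block to the next, because a block adds at most $2^{k+2}+\eta w\le w$ to $y$. At most $2+\log_2T$ blocks are needed. So with the stated probability, for all $t\le T$,
$$|\rho_t(a)-1|\le\tfrac g8(1+\tau_t),\qquad y_t(a)\le3(1+\tau_t).$$
By (2), $\alpha t=\sum_{k<t}Z_k\delta_k\le3^K(1+\tau_t)^K$.

Put $\Gamma_0=M/g\ge1$ and $\Gamma_{\ell+1}=(96\Gamma_\ell/g)^K$, so that $\Gamma_L\le\Gamma$. Suppose the actions deleted in the first $\ell$ rounds have $y_t\ge4\Gamma_0$ for $\Gamma_\ell/\alpha\le t\le T$. At these times their total probability is at most $g/8$. An action $a$ deleted in round $\ell+1$ then has $r_t(\mu)-r_t(a)\ge g/2$.

The earlier steps contribute at most $\Gamma_\ell$ to the clock. So (6) gives
$$y_t(a)\ge\tfrac g2\tau_t-3\Gamma_\ell-\tfrac g4(1+\tau_t)\ge\tfrac g{12}(\alpha t)^{1/K}-4\Gamma_\ell .$$
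For $\alpha t\ge\Gamma_{\ell+1}$, this is at least $\frac g{24}(\alpha t)^{1/K}\ge4\Gamma_0$. This completes the induction, and $p_t(a)\le1/(2y_t(a))$ gives the result. ∎

For a small constant step in $G^\circ$, we can combine Theorem 6.2 with the proof of Theorem 4.4, taking $T=\lceil\exp\exp(2C_*/\alpha)\rceil$ in the latter. With probability tending to one as $\alpha\to0$, the first time after $\Gamma/\alpha$ at which $p_t(a)\ge1/2$ is $\exp\exp(\Theta(1/\alpha))$.

## 7 Appendix: Exact Updates with More Than Two Actions

The proof of Theorem 3.2 in [IDS] uses a constant step and the exact gradient against the opponents' realized actions. This is update (1) with $\xi_t(a)=p_t(a)(\hat r_t(a)-\hat r_t(p_t))$, where $\hat r_t(a)\in[-1,1]$ is the utility of $a$ against those actions. The next result contains that theorem.

**Theorem 7.1.** *Suppose each agent uses exact updates with a constant step $\alpha_i>0$, and either has two actions or satisfies $\alpha_i<g$. Then the probability of every iteratively dominated action tends to zero almost surely.*

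*Proof.* Now $|\xi_t(a)|\le2p_t(a)(1-p_t(a))\le1/2$, and
$$\Delta y(a)=\delta_t\big(\hat r_t(p_t)-\hat r_t(a)\big)\phi_t(a)\qquad\text{for some }\phi_t(a)\in[e^{-\alpha_i},e^{\alpha_i}].$$
These increments are $O(\delta_t)$. A bounded clock would make $Z_t$ bounded, which is impossible with a constant step, so $\tau_t\to\infty$. The sum $\sum_t\delta_t^2/(1+\tau_{t+1})^2$ is bounded by a constant. By martingale convergence and Kronecker's lemma, the martingale part of $y_t(a)$ is $o(\tau_t)$.

In the induction of Theorem 3.3, it therefore suffices to show that $y_t(a)-y_t(\mu)$ eventually has drift at least a positive constant times $\delta_t$.

If $\alpha_i<g\le2$, then (3) still holds, since $|\alpha_i\xi_t(a)|\le1$ and $\xi_t(a)^2\le p_t(a)$. The drift is then at least $(g-\alpha_i-o(1))\delta_t$.

With two actions $a$ and $b$, take $\mu=b$. The increment of $y_t(a)-y_t(b)$ is
$$\delta_t\big(\hat r_t(b)-\hat r_t(a)\big)\big(p_t(b)\phi_t(a)+p_t(a)\phi_t(b)\big),$$
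whose conditional mean is at least $(ge^{-\alpha_i}-o(1))\delta_t$. ∎

## 8 Appendix: Comparison with Existing Results

Elimination of iteratively dominated strategies is classical for the replicator dynamics (Akin, 1980; Samuelson & Zhang, 1992). It extends to regularized learning, including noisy versions (Mertikopoulos & Sandholm, 2016; Bravo & Mertikopoulos, 2017; Cohen et al., 2017). Our induction over rounds is the usual one from this literature. Those proofs rely on scores that accumulate payoffs. REINFORCE scales each logit's drift by the action's probability, and behaves differently in games as a result (Hennes et al., 2020). Inequality (6) takes the place of the comparison of scores.

Nisan & Zerah (2026) prove time-averaged elimination of iteratively purely dominated actions for a broad class of learners. Theorem 3.3 concerns the current policy, holds almost surely, and includes mixed domination. Wu et al. (2022) and Wang et al. (2023) design algorithms that eliminate dominated actions in polynomial time. Their bounds depend on $L$ far better than Theorem 6.2 does, but they do not apply to REINFORCE.

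For a single agent in a stationary environment, REINFORCE converges with any constant step (Mei et al., 2024; Robertson et al., 2025). Theorem 4.4 shows that against one other learner, even a vanishing step can fail to remove a strictly dominated action. For independent REINFORCE with a common reward, Li et al. (2026) prove stationarity bounds, and finite-horizon guarantees under conditions such as every player having a dominant action. We know of no earlier published result that gives iterated elimination for REINFORCE in all finite games, or a necessary and sufficient step-size condition for it.
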